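\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\soft}{\textbf{\textup{soft}}}

\title{Guarantees for sparse projection changepoint estimation via a chord inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{inspect} algorithm of Wang and Samworth locates sparse changes in the mean of a high-dimensional time series by combining an estimated projection with wild binary segmentation. We give a short, self-contained proof of their theorem that it recovers the number and locations of the changepoints. The proof rests on a deterministic inequality, obtained by comparing an arc of an ellipse with a chord: at the maximiser of a CUSUM statistic, the CUSUM statistic of every surrounding subwindow has an explicit lower bound. This replaces both the study of the population CUSUM curve under several changepoints and the control of noise increments. The algorithm and its tuning are unchanged, the constants are explicit, and the dependence of the error bound on the minimal relative spacing $\tau$ improves from $\tau^{-4}$ to $\tau^{-3}$. Their single changepoint theorem follows from the same inequality.
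\end{abstract}

\section{Introduction}

When many time series are recorded together, a change that is too small to see in any one of them may be clear in a well-chosen linear combination. The \texttt{inspect} algorithm of \citet{WS2018} estimates such a combination from the cumulative sum (CUSUM) transformation of the data, and then maximises the CUSUM statistic of the projected series. To find several changepoints, it does this on many random time windows, splits the data at the best candidate and recurses, following the wild binary segmentation scheme of \citet{Fryzlewicz2014}.

The main guarantee for the algorithm is Theorem~5 of \citet{WS2018}; here and below, numbering refers to the arXiv version of March 2017. It says that, with high probability, the number of changepoints is estimated correctly and each location is estimated accurately. The difficulty is that the winning window may contain many changepoints. The original proof classifies the possible shapes of the population CUSUM curve on such a window, bounds its rate of decay away from a changepoint in each case, and compares this decay with the increments of the noise. Together with the analysis of the projection, it draws on ten auxiliary results.

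Our contribution is a proof in which the shape, the decay and the increments play no part. Suppose that the observed CUSUM statistic attains its maximum $G$ at time $b$. Then the centred partial sums of the data lie below an arc of an ellipse, with height proportional to $G$, and touch the arc at $b$. At $b$, they must therefore exceed any of their chords by at least as much as the arc exceeds its own. Up to normalisation, the excess of the partial sums over a chord is itself a CUSUM statistic, computed on the subwindow that the chord spans. If the chord spans the stretch of constant mean that contains $b$, this statistic is pure noise. So when $G$ is large, $b$ must be close to a changepoint at one end of that stretch.

This observation is Proposition~\ref{Prop:Chord}. The only other preliminary is Proposition~\ref{Prop:Direction}, a crude bound for the projection direction. From these we obtain the multiple changepoint theorem, with weaker conditions and a smaller error bound, and also the single changepoint theorem \citep[Theorem~3]{WS2018}. No result from the changepoint literature is assumed.

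The usual analysis of binary segmentation goes back to \citet{Venkatraman1992}, who showed that the noiseless CUSUM curve peaks at a changepoint and quantified its decay. That approach was adapted to random windows by \citet{Fryzlewicz2014} and \citet{WS2018}; see also \citet{ChoKirch2022}, who identify windows with several changepoints as the bottleneck. Better rates are available if the algorithm is altered. \citet{WYR2020} restrict the windows to have length at most a constant multiple of the minimal spacing, while \citet{BCF2019} and \citet{KBLM2023} analyse the selection of the narrowest window whose statistic exceeds a threshold. These results do not cover the selection rule of \texttt{inspect}. The closest antecedent of our inequality that we know of is computational: a likelihood ratio statistic for a change is maximised on the convex hull of the partial sums \citep{REFR2023,PRFRR2023}. Proposition~\ref{Prop:Chord} can be read as a quantitative form of this fact, and of Venkatraman's. From \citet{WS2018} we keep the rank one representation of the signal, the basic inequality for the convex programme, the dyadic blocking used for a single changepoint, and Fryzlewicz's scheme of isolating windows and induction over the recursion.

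Section~\ref{Sec:Problem} sets out the model. The results for one changepoint and for several are stated in Sections~\ref{Sec:Single} and~\ref{Sec:Multiple} respectively, and all proofs are in Section~\ref{Sec:Proofs}.

Our notation is as follows. For a vector or matrix $A$, we write $\|A\|_q$ for the entrywise $\ell_q$-norm and $\|A\|_0$ for the number of non-zero entries. The nuclear norm is $\|A\|_*$, and $\langle A,B\rangle := \mathrm{tr}(A^\top B)$. The matrix $\soft(A,\lambda)$ has entries $\mathrm{sgn}(A_{ij})(|A_{ij}|-\lambda)_+$, and $\angle(u,v)$ is the acute angle between $u$ and $v$. We use two standard bounds. If $S_t$ is the sum of the first $t$ of a sequence of independent $N(0,\sigma^2)$ variables, then for $y>0$,
\begin{equation}
\label{Eq:Tails}
\mathbb{P}(|S_1|>y)\leq e^{-y^2/(2\sigma^2)} \quad\text{and}\quad \mathbb{P}\Bigl(\max_{t\leq N}|S_t|>y\Bigr)\leq 2e^{-y^2/(2N\sigma^2)},
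\end{equation}
the second by Doob's maximal inequality.

\section{Problem description}
\label{Sec:Problem}

Let $X=\boldsymbol{\mu}+W\in\mathbb{R}^{p\times n}$, where $W$ has independent $N(0,\sigma^2)$ entries and $\sigma>0$ is known. There are integers $0=z_0<z_1<\cdots<z_{\nu+1}=n$ such that the columns $\mu_t$ of $\boldsymbol{\mu}$ are constant on each $(z_i,z_{i+1}]$. We call $z_1,\ldots,z_\nu$ the changepoints and put $\theta^{(i)}:=\mu_{z_i+1}-\mu_{z_i}$. The class $\mathcal{P}(n,p,k,\nu,\vartheta,\tau,\sigma^2)$ consists of the distributions of such $X$ with
\[
z_{i+1}-z_i\geq n\tau \quad (0\leq i\leq\nu), \qquad \|\theta^{(i)}\|_0\leq k,\quad \|\theta^{(i)}\|_2\geq\vartheta \quad (1\leq i\leq \nu).
\]
In particular, $\tau\leq 1/(\nu+1)$. A \emph{window} is an interval $(s,e]\subseteq(0,n]$ with integer endpoints and $e-s\geq2$. We say that it \emph{contains} the changepoint $z_i$ if $s<z_i<e$.

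For $s\leq t\leq e$, let
\[
h_{s,e}(t):=\sqrt{\frac{(t-s)(e-t)}{e-s}},
\]
and note that $\frac12\min(t-s,e-t)\leq h_{s,e}(t)^2\leq (e-s)/4$. The CUSUM transformation of $Y=(Y_1,\ldots,Y_n)$ on $(s,e]$ is the matrix $\mathcal{T}_{s,e}(Y)$ whose columns, indexed by $s<t<e$, are
\begin{align}
\mathcal{T}_{s,e}(Y)_t &:= \frac{1}{h_{s,e}(t)}\biggl(\frac{t-s}{e-s}\sum_{j=s+1}^eY_j-\sum_{j=s+1}^tY_j\biggr)\nonumber\\
&\phantom{:}=\sqrt{\frac{t-s}{e-s}}\,\frac{\sum_{j=t+1}^eY_j}{\sqrt{e-t}}-\sqrt{\frac{e-t}{e-s}}\,\frac{\sum_{j=s+1}^tY_j}{\sqrt{t-s}}. \label{Eq:CUSUM}
\end{align}
The coefficients of the $Y_j$ sum to zero and their squares sum to one. Hence $a^\top\mathcal{T}_{s,e}(W)_t\sim N(0,\sigma^2)$ for each unit vector $a$, and $\mathcal{T}_{s,e}(\boldsymbol{\mu})=0$ if the window contains no changepoint. If it contains exactly one changepoint $z$, with change $\theta$, then direct substitution gives
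\begin{equation}
\label{Eq:RankOne}
\mathcal{T}_{s,e}(\boldsymbol{\mu})=\theta\gamma^\top,\qquad
\gamma_t:=\begin{cases}(e-z)\sqrt{\frac{t-s}{(e-s)(e-t)}}&\text{if $t\leq z$,}\\[4pt] (z-s)\sqrt{\frac{e-t}{(e-s)(t-s)}}&\text{if $t\geq z$,}\end{cases}
\end{equation}
so that $\gamma_z=h_{s,e}(z)$.

\section{Projection estimator for a single changepoint}
\label{Sec:Single}

As in the theory of \citet{WS2018}, the projection direction is estimated from an independent copy $X'=\boldsymbol{\mu}+W'$ of $X$. Fix $\lambda>0$, and let $\mathcal{S}$ be either $\{M:\|M\|_*\leq1\}$ or $\{M:\|M\|_2\leq1\}$. For each window $(s,e]$, let $\hat{v}_{s,e}$ be a leading left singular vector, of unit length, of
\[
\hat{M}\in\argmax_{M\in\mathcal{S}}\bigl\{\langle\mathcal{T}_{s,e}(X'),M\rangle-\lambda\|M\|_1\bigr\}.
\]
Ties are broken by a fixed measurable rule, so $\hat{v}_{s,e}$ is a function of $X'$. The \emph{score} and the \emph{candidate} of the window are
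\[
G_{s,e}:=\max_{s<t<e}\bigl|\hat{v}_{s,e}^\top\mathcal{T}_{s,e}(X)_t\bigr| \quad\text{and}\quad b_{s,e}\in\argmax_{s<t<e}\bigl|\hat{v}_{s,e}^\top\mathcal{T}_{s,e}(X)_t\bigr|.
\]
Our first result shows that the projection retains most of an isolated change.

\begin{prop}
\label{Prop:Direction}
Suppose that $(s,e]$ contains exactly one changepoint $z$, with change $\theta$. Put $m:=e-s$ and $\Delta:=\min(z-s,e-z)$. If $\|\soft(\mathcal{T}_{s,e}(W'),\lambda)\|_2\leq\lambda\sqrt{m}$, then
\[
\sin^2\angle(\hat{v}_{s,e},\theta)\leq\frac{48\lambda\sqrt{km}}{\vartheta\Delta}.
\]
\end{prop}

This is an analogue of the `slow rate' for the Lasso \citep[e.g.][Chapter~6]{BvdG2011}. It is weaker than Proposition~1 of \citet{WS2018}, which bounds the sine itself by a quantity of this order. However, the changepoint theorems only need the angle to be below a constant, and the two bounds ensure this under conditions of the same form.

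The next result is the chord inequality. It holds for an arbitrary sequence.

\begin{prop}
\label{Prop:Chord}
Let $x\in\mathbb{R}^n$ be a row vector, and suppose that $|\mathcal{T}_{s,e}(x)_t|$ attains its maximum $G$ over $s<t<e$ at $t=b$. Then for all integers $s\leq\ell<b<r\leq e$,
\[
|\mathcal{T}_{\ell,r}(x)_b|\geq\frac{\kappa G}{2}\cdot\frac{h_{\ell,r}(b)}{h_{s,e}(b)},\qquad\text{where}\quad
\kappa:=\begin{cases}1&\text{if $\ell=s$ or $r=e$,}\\ \frac{r-\ell}{e-s}&\text{otherwise.}\end{cases}
\]
\end{prop}

Both theorems below use the signal strength condition
\begin{equation}
\label{Eq:Signal}
1000\,\lambda\sqrt{k}\leq\vartheta\tau\sqrt{n}.
\end{equation}
When $\nu=1$, Algorithm~3 of \citet{WS2018} obtains the two copies by sample splitting. The odd columns of the data play the role of $X'$, the even columns play the role of $X$, and the estimate of $z:=z_1$ is $\hat{z}:=2b_{0,n/2}$.

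\begin{thm}
\label{Thm:Single}
Let the data have a distribution in $\mathcal{P}(n,p,k,1,\vartheta,\tau,\sigma^2)$, where $n\geq12$ and $z$ are even, and take $\lambda:=2\sigma\sqrt{\log(p\log n)}$. If~\eqref{Eq:Signal} holds, then
\[
\mathbb{P}\biggl(|\hat{z}-z|\leq\frac{2048\,\sigma^2\log\log n}{\vartheta^2}\biggr)\geq1-\frac{3}{\log n}.
\]
\end{thm}

This is Theorem~3 of \citet{WS2018} with $C=2000$ and $C'=2048$, and with a smaller failure probability than their $4\{p\log(n/2)\}^{-1/2}+9/\log(n/2)$.

\section{Locating multiple changepoints}
\label{Sec:Multiple}

We now recall Algorithm~$4'$ of \citet{WS2018}, whose inputs are $X$, $X'$, $\lambda$, a threshold $\xi$, a margin $\beta$ and an integer $Q$. Pairs $(s_1,e_1),\ldots,(s_Q,e_Q)$ are drawn independently and uniformly from the integer pairs with $0\leq s<e\leq n$. Pairs with $e_q-s_q=1$ have no candidate and are ignored. The algorithm then calls $\texttt{wbs}(0,n)$, where $\texttt{wbs}(s,e)$ acts as follows.
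\begin{quote}
Call $(s_q,e_q]$ \emph{admissible} if $s+n\beta\leq s_q<e_q\leq e-n\beta$. If no admissible window has score greater than $\xi$, stop. Otherwise, record the candidate $b$ of an admissible window with the largest score, and call $\texttt{wbs}(s,b)$ and $\texttt{wbs}(b,e)$.
\end{quote}
The output is the list $\hat{z}_1<\cdots<\hat{z}_{\hat\nu}$ of recorded points.

\begin{thm}
\label{Thm:Multiple}
Let $X$ and $X'$ be independent, with a common distribution in $\mathcal{P}(n,p,k,\nu,\vartheta,\tau,\sigma^2)$, where $n\tau\geq14$. Take $\lambda=\xi:=4\sigma\sqrt{\log(np)}$, and put
\[
\rho_*:=\frac{4\lambda^2}{n\vartheta^2\tau^3}.
\]
If $\rho_*\leq\beta\leq\tau/30$ and~\eqref{Eq:Signal} holds, then
\[
\mathbb{P}\bigl\{\hat\nu=\nu\text{ and }|\hat{z}_i-z_i|\leq n\rho_*\text{ for all }i\bigr\}\geq1-\tau^{-1}e^{-\tau^2Q/9}-2n^{-3}p^{-7}.
\]
\end{thm}

The following consequence is Theorem~5 of \citet{WS2018}, with explicit values for its universal constants.

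\begin{cor}
\label{Cor:WS}
Let $X$, $X'$, $\lambda$ and $\xi$ be as in Theorem~\ref{Thm:Multiple}, with $n\tau\geq14$. Put $\rho:=\lambda^2n^{-1}\vartheta^{-2}\tau^{-4}$, $C:=10^6$ and $C':=2$. If $\rho<\beta/2\leq\tau/C$ and $C\rho k\tau^2\leq1$, then
\[
\mathbb{P}\bigl\{\hat\nu=\nu\text{ and }|\hat{z}_i-z_i|\leq C'n\rho\text{ for all }i\bigr\}\geq1-\tau^{-1}e^{-\tau^2Q/9}-4n^{-1}p^{-4}\log n.
\]
\end{cor}

Since $\rho_*=4\tau\rho$, Theorem~\ref{Thm:Multiple} gains a factor of order $\tau$ in the error bound. Moreover, a valid margin $\beta$ exists as soon as $n\vartheta^2\tau^4/\lambda^2$ exceeds a constant, whereas Corollary~\ref{Cor:WS} requires this of $n\vartheta^2\tau^5/\lambda^2$. We do not claim that these powers of $\tau$ are optimal.

\section{Proofs of main results}
\label{Sec:Proofs}

\begin{proof}[Proof of Proposition~\ref{Prop:Direction}]
Shift time so that $s=0$, and write $T:=\mathcal{T}_{0,m}(X')=\theta\gamma^\top+E$, with $\gamma$ as in~\eqref{Eq:RankOne} and $E:=\mathcal{T}_{0,m}(W')$. If $z\leq m/2$, then $\gamma_t^2\geq t/4$ for $t\leq z$, so $\|\gamma\|_2^2\geq\Delta^2/8$. By symmetry, the same bound holds if $z>m/2$. Thus $\theta\gamma^\top=\delta vu^\top$, where $v:=\theta/\|\theta\|_2$, $u:=\gamma/\|\gamma\|_2$ and $\delta\geq\vartheta\Delta/3$.

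For either choice of $\mathcal{S}$, we have $vu^\top\in\mathcal{S}$, and $\|M\|_2\leq1$ for every $M\in\mathcal{S}$. Since $\|E-\soft(E,\lambda)\|_\infty\leq\lambda$, it follows that $|\langle E,M\rangle|\leq\lambda\|M\|_1+\lambda\sqrt{m}$ on $\mathcal{S}$. Also $\|vu^\top\|_1\leq\sqrt{km}$. Hence
\begin{align*}
\delta v^\top\hat{M}u+\lambda\sqrt{m}\geq\langle T,\hat{M}\rangle-\lambda\|\hat{M}\|_1&\geq\langle T,vu^\top\rangle-\lambda\|vu^\top\|_1\\
&\geq\delta-2\lambda\sqrt{km}-\lambda\sqrt{m}.
\end{align*}
So $v^\top\hat{M}u\geq1-\epsilon$, where $\epsilon:=12\lambda\sqrt{km}/(\vartheta\Delta)$, and therefore
\[
y:=\|\hat{M}^\top v\|_2^2\geq(v^\top\hat{M}u)^2\geq2v^\top\hat{M}u-1\geq1-2\epsilon.
\]
The eigenvalues of $\hat{M}\hat{M}^\top$ are non-negative and sum to at most $1$. The largest, which has eigenvector $\hat{v}_{s,e}$, is at least $y$, so the others sum to at most $1-y$. Expanding $v$ in eigenvectors gives $y\leq(\hat{v}_{s,e}^\top v)^2+1-y$. Thus $(\hat{v}_{s,e}^\top v)^2\geq2y-1\geq1-4\epsilon$.
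\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Chord}]
We may assume that $(s,e]=(0,m]$ and, changing the sign of $x$ if necessary, that $\mathcal{T}_{0,m}(x)_b=G$. Put $h:=h_{0,m}$, $S_t:=\sum_{j=1}^tx_j$ and $B(t):=(t/m)S_m-S_t$. Then $B(t)\leq Gh(t)$ for $t=0,\ldots,m$, with equality at $b$.

Let $L:=r-\ell$ and $\alpha:=(r-b)/L$, so that $b=\alpha\ell+(1-\alpha)r$ and $g:=h_{\ell,r}(b)$ satisfies $g^2=\alpha(1-\alpha)L$. Let $\bar{h}:=\alpha h(\ell)+(1-\alpha)h(r)$ be the height at $b$ of the chord of $h$. Then
\begin{align}
g\,\mathcal{T}_{\ell,r}(x)_b&=\alpha S_\ell+(1-\alpha)S_r-S_b\nonumber\\
&=B(b)-\alpha B(\ell)-(1-\alpha)B(r)\geq G\{h(b)-\bar{h}\}. \label{Eq:Chord}
\end{align}
Since $h(t)^2=t-t^2/m$, the formula for the variance of a two-point distribution, used twice, gives
\begin{align*}
h(b)^2&=\alpha h(\ell)^2+(1-\alpha)h(r)^2+\alpha(1-\alpha)\frac{L^2}{m}\\
&=\bar{h}^2+g^2\biggl[\frac{\{h(r)-h(\ell)\}^2}{L}+\frac{L}{m}\biggr].
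\end{align*}
The term in square brackets is at least $L/m$. It equals $1$ if $\ell=0$ or $r=m$, because then $\{h(r)-h(\ell)\}^2=L(1-L/m)$. Consequently,
\[
\kappa g^2\leq h(b)^2-\bar{h}^2\leq2h(b)\{h(b)-\bar{h}\},
\]
and the result follows from~\eqref{Eq:Chord}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Single}]
Let $X'$ and $X$ denote the odd and even halves of the data. They are independent and identically distributed, with $m:=n/2$ columns and one changepoint $\zeta:=z/2$, and $\Delta:=\min(\zeta,m-\zeta)\geq n\tau/2$. Write $\hat{v}$, $G$ and $b$ for the direction, score and candidate of $(0,m]$.

For $Z\sim N(0,1)$ with density $\phi$, and $a\geq0$,
\[
\mathbb{E}(|Z|-a)_+^2=2\int_0^\infty y^2\phi(a+y)\,dy\leq e^{-a^2/2}.
\]
By Markov's inequality, the hypothesis of Proposition~\ref{Prop:Direction} therefore fails with probability at most $p\sigma^2\lambda^{-2}(p\log n)^{-2}\leq1/\log n$.

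Given $X'$, the row vector $w:=\hat{v}^\top W$ has independent $N(0,\sigma^2)$ entries. Denote its partial sums by $S_t$, put $\lambda_1:=8\sigma\sqrt{\log\log n}$, and consider the event
\begin{equation}
\label{Eq:Walks}
|S_t-S_a|\leq\tfrac12\lambda_1\sqrt{|t-a|}\quad\text{for all $a\in\{0,\zeta,m\}$ and $0\leq t\leq m$}.
\end{equation}
It concerns four random walks, each covered by at most $\log_2n\leq1.5\log n$ blocks $2^{j-1}\leq|t-a|\leq2^j$. By~\eqref{Eq:Tails}, the bound fails on a given block with probability at most $2e^{-\lambda_1^2/(16\sigma^2)}=2(\log n)^{-4}$. So~\eqref{Eq:Walks} fails with probability at most $12(\log n)^{-3}\leq2/\log n$.

Suppose that neither failure occurs. By~\eqref{Eq:CUSUM} and~\eqref{Eq:Walks}, we have $\|\mathcal{T}_{\ell,r}(w)\|_\infty\leq\lambda_1$ for every window with $\ell,r\in\{0,\zeta,m\}$. Put $H:=h_{0,m}(\zeta)$, so that $n\tau/4\leq H^2\leq\Delta$. Condition~\eqref{Eq:Signal} gives $\lambda_1\leq4\lambda\leq0.008\vartheta H$ and, by Proposition~\ref{Prop:Direction}, $\sin^2\angle(\hat{v},\theta^{(1)})\leq0.1$. Evaluating the projected CUSUM statistic at $\zeta$, we obtain
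\[
G\geq\sqrt{0.9}\,\vartheta H-\lambda_1\geq\vartheta H/\sqrt2.
\]
If $b<\zeta$, apply Proposition~\ref{Prop:Chord} to $x:=\hat{v}^\top X$ with $(\ell,r)=(0,\zeta)$. The mean is constant on $(0,\zeta]$, so
\[
4\lambda_1^2\geq G^2\frac{(\zeta-b)m}{\zeta(m-b)}\geq\frac{\vartheta^2}{2}\cdot\frac{(\zeta-b)(m-\zeta)}{m-b}\geq\frac{\vartheta^2}{4}\min(\zeta-b,m-\zeta).
\]
As $m-\zeta\geq H^2>16\lambda_1^2/\vartheta^2$, this forces $\zeta-b\leq16\lambda_1^2/\vartheta^2$. The case $b>\zeta$ is symmetric. Hence $|\hat{z}-z|=2|b-\zeta|\leq32\lambda_1^2/\vartheta^2$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Multiple}]
Say that $(s,e]$ \emph{isolates} $z_i$ if both $z_i-s$ and $e-z_i$ lie in $[3n\tau/5,14n\tau/15]$. This interval holds at least $n\tau/3-1\geq n\tau/4$ integers, so each random pair isolates a given changepoint with probability at least $(n\tau/4)^2/\binom{n+1}{2}\geq\tau^2/9$. The event $\Omega_1$ that every changepoint is isolated by some $(s_q,e_q]$ thus has $\mathbb{P}(\Omega_1^{\mathrm{c}})\leq\tau^{-1}e^{-\tau^2Q/9}$.

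Let $\Omega_2$ be the event that, for all windows $(s,e]$ and $(\ell,r]$,
\[
\|\mathcal{T}_{\ell,r}(W')\|_\infty\leq\lambda\quad\text{and}\quad\|\hat{v}_{s,e}^\top\mathcal{T}_{\ell,r}(W)\|_\infty\leq\lambda.
\]
Since the directions are independent of $W$, this event concerns at most $pn^3+n^5$ variables, each with the $N(0,\sigma^2)$ distribution. By~\eqref{Eq:Tails},
\[
\mathbb{P}(\Omega_2^{\mathrm{c}})\leq(pn^3+n^5)(np)^{-8}\leq2n^{-3}p^{-7}.
\]
We work on $\Omega_1\cap\Omega_2$ from now on. On $\Omega_2$, a window containing no changepoint has score at most $\lambda=\xi$. Put $G_*:=\vartheta\sqrt{4n\tau/15}$, and note that $\lambda\leq0.001\vartheta\sqrt{n\tau}<G_*$ by~\eqref{Eq:Signal}.

\medskip
\emph{Step 1: an isolating window has score at least $G_*$.} A window $(s,e]$ that isolates $z_i$ contains no other changepoint, and $\soft(\mathcal{T}_{s,e}(W'),\lambda)=0$. Proposition~\ref{Prop:Direction}, with $m\leq n$ and $\Delta\geq3n\tau/5$, together with~\eqref{Eq:Signal}, gives $\sin^2\angle(\hat{v}_{s,e},\theta^{(i)})\leq0.08$. Also $h_{s,e}(z_i)^2\geq0.3n\tau$. By~\eqref{Eq:RankOne},
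\[
G_{s,e}\geq|\hat{v}_{s,e}^\top\theta^{(i)}|\,h_{s,e}(z_i)-\lambda\geq\bigl(\sqrt{0.276}-0.001\bigr)\vartheta\sqrt{n\tau}\geq G_*.
\]

\emph{Step 2: if $G_{s,e}\geq G_*$, then $b:=b_{s,e}$ is within $n\rho_*$ of a changepoint contained in $(s,e]$.} The window contains a changepoint because $G_*>\lambda$; in particular, $\tau\leq1/2$. We may assume that $b$ is not itself a changepoint. Let $\ell<b<r$ be its neighbours in $\{s,e,z_1,\ldots,z_\nu\}$. The mean is constant on $(\ell,r]$, so $x:=\hat{v}_{s,e}^\top X$ satisfies $|\mathcal{T}_{\ell,r}(x)_b|\leq\lambda$. Proposition~\ref{Prop:Chord} now yields
\begin{equation}
\label{Eq:Key}
\kappa^2\,\frac{h_{\ell,r}(b)^2}{h_{s,e}(b)^2}\leq\frac{4\lambda^2}{G_*^2}=\frac{15}{4}\tau^2\rho_*.
\end{equation}
If $\ell=s$, then $r$ is a changepoint contained in the window, and the left-hand side of~\eqref{Eq:Key} equals
\[
\frac{(r-b)(e-s)}{(r-s)(e-b)}\geq\frac{r-b}{n}.
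\]
Since $\tau\leq1/2$, we get $r-b\leq n\rho_*$. The case $r=e$ is symmetric.

Otherwise, $\ell$ and $r$ are both changepoints contained in the window, so $L:=r-\ell\geq n\tau$ and $\kappa\geq\tau$. Put $d:=\min(b-\ell,r-b)$. As $h_{s,e}(b)^2\leq n/4$, inequality~\eqref{Eq:Key} gives
\[
d(1-d/L)=h_{\ell,r}(b)^2\leq\tfrac{15}{16}n\rho_*.
\]
Because $d\leq L/2$ and $\rho_*\leq\tau/30$, this implies that $d\leq\frac{15}{8}n\rho_*\leq L/16$. The same display then gives $d\leq n\rho_*$.

\medskip
\emph{Step 3: the recursion.} Suppose that $0\leq i<j\leq\nu+1$, $|s-z_i|\leq n\rho_*$ and $|e-z_j|\leq n\rho_*$. We show by induction on $j-i$ that $\texttt{wbs}(s,e)$, including its recursive calls, records exactly $j-i-1$ points, one within $n\rho_*$ of each of $z_{i+1},\ldots,z_{j-1}$.

Since $\rho_*\leq\beta$, every admissible window is a subset of $(z_i,z_j]$. If $j=i+1$, no such window contains a changepoint, and nothing is recorded. If $j\geq i+2$, take $(s_q,e_q]$ isolating $z_{i+1}$. It is admissible, because $\rho_*+\beta\leq\tau/15$ and so
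\[
s_q\geq z_i+n\tau/15\geq s+n\beta,\qquad e_q\leq z_j-n\tau/15\leq e-n\beta.
\]
By Step~1, the largest admissible score is at least $G_*>\xi$, so a point $b$ is recorded. By Step~2, $|b-z_{i'}|\leq n\rho_*$ for some $i<i'<j$. The induction hypothesis applies to $\texttt{wbs}(s,b)$ and $\texttt{wbs}(b,e)$, which proves the claim.

Finally, take $(s,e)=(0,n)$ and $(i,j)=(0,\nu+1)$. Since $2n\rho_*<n\tau$, the $\nu$ recorded points are distinct and lie in the same order as the changepoints they approximate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:WS}]
Note that $2n^{-3}p^{-7}\leq4n^{-1}p^{-4}\log n$. If $\nu=0$, then nothing is recorded on the event $\Omega_2$ above, whatever the value of $\beta$. If $\nu\geq1$, then $\tau\leq1/2$, so $\rho_*=4\tau\rho\leq2\rho<\beta\leq\tau/30$. The condition $10^6\rho k\tau^2\leq1$ is exactly~\eqref{Eq:Signal}, so Theorem~\ref{Thm:Multiple} applies.
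\end{proof}

\end{document}
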